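\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\vf}{\boldsymbol f}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vv}{\boldsymbol v}
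\newcommand{\one}{\mathbf 1}
\newcommand{\FNN}{\mathcal F_{\mathrm{NN}}}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\newcommand{\ns}{n_{\mathrm s}}

\title{A Short Proof of Approximation and Generalization Rates\\
for Multi-Input Neural Operators in Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the approximation and generalization theorems of Yang,
Zhang, Zhu, Liao and Liu for multi-input ReLU neural operators with error
measured in Sobolev norms. The approximating operator is a convex combination
indexed by roundings of the input samples, so a single estimate handles all
inputs. For generalization, the subnetworks are small enough to be expanded
over their linear pieces. This reduces Sobolev training to counting the subsets
of a sample cut out by half-spaces. The proofs also give more than the original
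statements: the iterated logarithms disappear, the loss of $2k_i$ derivatives in
the $i$-th input becomes a loss of $k_i$, and the inner sample sizes are
unrestricted.
\end{abstract}

\section{Introduction}

A neural operator is a trainable map between function spaces, typically a
surrogate for the solution map of a partial differential equation. Such a map
often has several arguments. For instance, the solution of
\[
-\Delta u+au=f,\qquad u|_{\partial\Omega}=g,
\]
is determined by three functions $a,f,g$, which need not share a domain or a
degree of smoothness. To learn an operator $\cG$ of $\lambda$ inputs
$\vf=(f_1,\ldots,f_\lambda)$, one can use the branch--trunk architecture
\begin{equation}\label{eq:arch}
\cG_\theta(\vf)(x)=\sum_{s_1=1}^{J_1}\cdots\sum_{s_\lambda=1}^{J_\lambda}
\sum_{p=1}^P e_{s_1,\ldots,s_\lambda,p}
\prod_{i=1}^\lambda\cB_{i,s_i}(\cD_{m_i}f_i)\,\cT_p(x),
\end{equation}
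where $\cD_{m_i}f_i$ is a vector of point values of $f_i$, and the branches
$\cB_{i,s}$ and trunks $\cT_p$ are ReLU networks.

Yang, Zhang, Zhu, Liao and Liu \cite{YZZLL} analyzed \eqref{eq:arch} when $f_i$
ranges over a bounded subset of $W^{n_i,\infty}([-1,1]^{d_i})$ and $\cG$ is
Lipschitz in $f_i$ for the $W^{k_i,\infty}$ norm, with $n_i>2k_i$. Put
\begin{equation}\label{eq:old}
r(N)=\Bigl(\frac{\log N}{\log\log N}\Bigr)^{-\min_i(n_i-2k_i)/d_i}
(\log\log N)^{d_1+\cdots+d_\lambda}.
\end{equation}
Their two main theorems bound the Sobolev approximation error with $\Ntot$
parameters by $Cr(\Ntot)$, and the squared generalization error with $\ns$ outer
samples by $Cr(\ns)^2$. We reprove both in the following stronger form. The
precise statements are Corollary~\ref{cor:rate} and Theorem~\ref{thm:gen}.

\begin{theorem}[Informal approximation result]\label{thm:inf1}
Let $\ell\in\{0,1\}$ and $n_i>k_i$. Suppose that $\cG$ is separately Lipschitz
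from the spaces $W^{k_i,\infty}$ to $W^{\ell,\infty}$, and that its outputs are
controlled in a Sobolev norm of order greater than $\ell$. Then some operator
\eqref{eq:arch} with at most $\Ntot$ parameters has uniform $W^{\ell,\infty}$
error at most $C(\log\Ntot)^{-1/Q}$, where
\[
Q:=\max_{1\le i\le\lambda}\frac{d_i}{n_i-k_i}.
\]
\end{theorem}

The idea is to round the samples of each input to a lattice, using one random
shift for all coordinates. The probability of landing on a given lattice point
is exactly a ReLU network, of size linear in the number of samples. We take
these probabilities as branches. Then \eqref{eq:arch} is a convex combination,
and its error is at most the largest error of a term with positive weight.

\begin{theorem}[Informal generalization result]\label{thm:inf2}
Under the same hypotheses there is a class of operators \eqref{eq:arch}, with
all branch weights, trunk weights and coefficients trainable, over which the
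minimizer of the empirical Sobolev loss has expected squared error at most
$C(\log\ns)^{-2/Q}$.
\end{theorem}

The obstacle here is that derivatives of ReLU networks depend discontinuously on
the weights. However, the rate to be proved is logarithmic, so we may lose a
small power of $\ns$ in the statistical error. Each of our subnetworks has at
most $c\log\ns$ neurons, with $c$ small. We can therefore afford to sum over
\emph{all} its activation patterns. Each pattern defines a polyhedron on which
the derivative is constant.

\subsection*{Related Work}

The closest work is \cite{YZZLL}, whose setting we adopt. It builds on the
tensor-product architecture of \cite{MIONet} and on the scaling laws for one
input \cite{LZLS} and two inputs \cite{WS}. Its approximation proof uses global
Chebyshev interpolation, with the Jackson and Markov inequalities and a bound on
Lebesgue constants. It then treats the inputs one after another, using an
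approximate partition of unity from \cite{LZLS}. Its generalization proof uses
empirical covering numbers, two empirical-process lemmas adapted from
\cite{LZLS}, and a pseudo-dimension bound for derivatives of networks. Our
proofs of Theorems~\ref{thm:inf1} and~\ref{thm:inf2} use none of these. To
recover the approximation rate \eqref{eq:old} we need only Taylor's and
Lagrange's formulas. For the generalization rate we add symmetrization,
Massart's lemma, and the Sauer--Shelah lemma for half-spaces. The entropy bound
of Kolmogorov and Tikhomirov \cite{KT} serves only to remove the last iterated
logarithm.

The individual tools have earlier sources. Our branch function is the spike
function of Yarotsky \cite{Y18}, and its description by a common random shift is
the one familiar from the Lov\'asz extension \cite{Lovasz}. Song, Fan, Chen and
Zhou \cite{SFCZ} used this spike to approximate functionals on H\"older balls
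from integral measurements, with a rate that is a power of
$\log N/\log\log N$. Rates of that form go back to Mhaskar and Hahm \cite{MH};
see \cite{Lanthaler} for the role of metric entropy in lower bounds.
Lemma~\ref{lem:rec} is a standard local polynomial reproduction argument
(compare \cite{NWW}), and the conclusion of \cite{YZZLL} already proposes local
reconstruction as a way to improve $2k_i$ to $k_i$. As in \cite{YZZLL}, the
trunks follow \cite{Y17,GKP}. Convex hulls of half-space indicators appear in
Barron's work \cite{Barron}, and convex hulls are used for derivative losses of
shallow networks in \cite{SHJHX}. Splitting by activation patterns is classical
in VC theory \cite{BMM}. Writing a dependent sum as an average of independent
sums is Hoeffding's device \cite{Hoeffding}. Our contribution is the
combination, and in particular the observation that the subnetworks are small
enough for the crude expansion described above.

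\section{Preliminaries}

\subsection{Notations}

We write $\sigma(t)=\max\{t,0\}$, and
$\|u\|_k=\max_{|\gamma|\le k}\|\partial^\gamma u\|_{L^\infty}$ for the
$W^{k,\infty}$ norm. On a cube, a function in $W^{n,\infty}$ has Lipschitz
derivatives up to order $n-1$. The vector $\cD_mu\in\R^{(m+1)^d}$ lists the
values of $u:[-1,1]^d\to\R$ on the tensor grid with Chebyshev nodes
$\cos\bigl((j+\frac12)\pi/(m+1)\bigr)$, $0\le j\le m$.

The class $\FNN(L,w,K,\kappa)$ consists of the scalar feedforward ReLU networks
with at most $L$ hidden layers, width at most $w$, and at most $K$ nonzero
parameters, each of modulus at most $\kappa$, whose output lies in $[-1,1]$ on
the input domain. Constants $C,c>0$ may change from line to line. They depend on
the fixed data of the problem, but never on $m_i,J_i,P$, the accuracy, or the
sample sizes.

\subsection{Problem Setting and Assumptions}

Let $\lambda\ge1$, $\ell\in\{0,1\}$ and $\Omega_i=[-1,1]^{d_i}$. Fix integers
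$n_i>k_i\ge0$ and $\alpha_i,\beta_i\ge0$ for $i\le\lambda$, and
$n_{\lambda+1}>\ell$. We approximate an operator
\[
\cG:\prod_{i=1}^\lambda W^{n_i,\infty}(\Omega_i)\to
W^{n_{\lambda+1},\infty}(\Omega_{\lambda+1})
\]
on a set $\cX=\cX_1\times\cdots\times\cX_\lambda$, under the three assumptions
of \cite{YZZLL}.

\begin{assumption}\label{as:lip}
If $\vf$ and $\vg$ differ only in the $i$-th input, then
\[
\|\cG(\vf)-\cG(\vg)\|_\ell\le
C\|f_i-g_i\|_{k_i}\prod_{j\ne i}(1+\|f_j\|_{k_j})^{\alpha_i}.
\]
\end{assumption}

\begin{assumption}\label{as:in}
For some $S,U>0$, every $f\in\cX_i$ has $\|f\|_0\le S$ and $\|f\|_{n_i}\le U$.
\end{assumption}

\begin{assumption}\label{as:out}
$\|\cG(\vf)\|_{n_{\lambda+1}}\le C\prod_{i=1}^\lambda(1+\|f_i\|_{\beta_i})$
whenever the right side is finite.
\end{assumption}

These are in force throughout. Changing one input at a time gives
\begin{equation}\label{eq:lip}
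\|\cG(\vf)-\cG(\vg)\|_\ell\le C\sum_{i=1}^\lambda\|f_i-g_i\|_{k_i}
\qquad\text{if all }\|f_i\|_{k_i},\|g_i\|_{k_i}\le C.
\end{equation}
Taking $\vg=0$ shows that $\|\cG(\vf)\|_\ell\le C$ on $\cX$.

\subsection{Neural network architecture}

For integers $m_i,J_i\ge1$ and $P\ge2$, put
\[
M_i=(m_i+1)^{d_i},\qquad R=\prod_{i=1}^\lambda m_i^{\beta_i},\qquad
\nu=\frac{n_{\lambda+1}-\ell}{d_{\lambda+1}}.
\]
Fix a sufficiently large constant $C_0$. Let $\cF_G$ be the class of all
operators \eqref{eq:arch} with $|e_{s_1,\ldots,s_\lambda,p}|\le C_0R$ and
\begin{align}
\cB_{i,s}&\in\FNN\bigl(C_0\log M_i,\ C_0M_i,\ C_0M_i,\ C_0m_i^{n_i}\bigr)
&&\text{on }[-S,S]^{M_i},\label{eq:branch}\\
\cT_p&\in\FNN\bigl(C_0\log P,\ C_0,\ C_0\log P,\ C_0P^{1/d_{\lambda+1}}\bigr)
&&\text{on }\Omega_{\lambda+1}.\label{eq:trunk}
\end{align}

\section{Approximation Error}

Write $\cE(\cG_\theta)=\sup_{\vf\in\cX}\|\cG(\vf)-\cG_\theta(\vf)\|_\ell$.

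\begin{theorem}\label{thm:approx}
For all $m_i,J_i\ge1$ and $P\ge2$, some $\cG_\theta\in\cF_G$ satisfies
\begin{equation}\label{eq:main}
\cE(\cG_\theta)\le
C\sum_{i=1}^\lambda m_i^{k_i}\bigl(m_i^{-n_i}+J_i^{-1/M_i}\bigr)+CRP^{-\nu}.
\end{equation}
Moreover, there is a constant $C_1$ such that the terms $J_i^{-1/M_i}$ can be
omitted if $\log J_i\ge C_1M_i$ for all $i$.
\end{theorem}

For $0<\varepsilon\le\frac12$, the \emph{balanced parameters} are
\begin{equation}\label{eq:bal}
m_i=\bigl\lceil\varepsilon^{-1/(n_i-k_i)}\bigr\rceil,\qquad
J_i=\bigl\lceil e^{C_1M_i}\bigr\rceil,\qquad
P=\bigl\lceil(R/\varepsilon)^{1/\nu}\bigr\rceil.
\end{equation}

\begin{corollary}[Balanced rate]\label{cor:rate}
With the parameters \eqref{eq:bal}, some $\cG_\theta\in\cF_G$ has
$\cE(\cG_\theta)\le C\varepsilon$. For every $\Ntot\ge2$, some operator
\eqref{eq:arch} with at most $\Ntot$ parameters has
$\cE(\cG_\theta)\le C(\log\Ntot)^{-1/Q}$.
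\end{corollary}

\begin{remark}
The full $\lambda$-input result in \cite[Section~3.2]{YZZLL} consists of an
explicit bound and the rate \eqref{eq:old}. The explicit bound follows from
\eqref{eq:main} term by term: up to constants, it has $2k_i$ and $2\beta_i$ in
place of $k_i$ and $\beta_i$, and further factors that are bounded below. The
rate is stated there for $\alpha_i=\beta_i=0$. It follows from
Corollary~\ref{cor:rate}, which needs no such restriction. The two-input theorem
in \cite[Section~3.1]{YZZLL} also asks for branches of constant width. We treat
that variant in Appendix~\ref{app}, which is not used elsewhere.
\end{remark}

\section{Generalization Error}

Let $\mu=\mu_1\otimes\cdots\otimes\mu_{\lambda+1}$ be a product probability
measure on $\cX\times\Omega_{\lambda+1}$. Since $\mu_{\lambda+1}$ may charge the
kinks of a network, we need a pointwise convention for derivatives. We take
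$\partial_r$ from the right if $x_r<1$ and from the left if $x_r=1$. Wherever
this derivative of a Lipschitz function $u$ exists, it is bounded by $\|u\|_1$.

\begin{setting}[Hierarchical Sobolev training]\label{set}
Draw $\ns$ first inputs from $\mu_1$. For each of them draw a prescribed number
of second inputs from $\mu_2$, and continue in this way through the $\lambda$-th
input and then the evaluation points. All draws are independent. Index the
resulting pairs as $(\vf_{j,b},x_{j,b})$, where $j\le\ns$ labels the first input
and $b$ collects all inner indices. For $|\gamma|\le\ell$ we observe
\[
y^\gamma_{j,b}=\partial^\gamma\cG(\vf_{j,b})(x_{j,b})+\zeta^\gamma_{j,b}.
\]
The noise variables are centered, independent of each other and of the draws,
and have variance at most $C$. With $\operatorname{avg}$ denoting the average
over $(j,b)$, set
\[
\cL_\cS(\cH)=\operatorname{avg}\sum_{|\gamma|\le\ell}
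\bigl|\partial^\gamma\cH(\vf_{j,b})(x_{j,b})-y_{j,b}^\gamma\bigr|^2,\qquad
\cL(\cH)=\int\sum_{|\gamma|\le\ell}
|\partial^\gamma\cH-\partial^\gamma\cG|^2\,d\mu .
\]
Let $\widehat\cG_\cS$ be a measurably chosen minimizer of $\cL_\cS$ over
$\cF_G$. It is enough that it minimizes to within $1/\ns$.
\end{setting}

\begin{theorem}\label{thm:gen}
In Setting~\ref{set}, let $\ns\ge2$ and use the parameters \eqref{eq:bal} with
$\varepsilon=\min\{\frac12,(c\log\ns)^{-1/Q}\}$, where $c>0$ is a sufficiently
small constant. Then
\[
\E\,\cL(\widehat\cG_\cS)\le C(\log\ns)^{-2/Q}.
\]
\end{theorem}

\begin{remark}
This implies the $\lambda$-input generalization result of
\cite[Section~4]{YZZLL}, without its sub-Gaussian assumption on the noise or its
growth condition on the inner sample sizes. That result asserts the existence of
a class with the stated rate. The two-input version there also lists particular
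sizes for such a class, including a range of exponents for the branch rank. We
use the sizes \eqref{eq:bal} instead, for which the ranks are at most a small
power of $\ns$, and we make no claim about larger ranks.
\end{remark}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:approx}}

\subsubsection{Step 1: Local reconstruction}

One lemma serves for both the inputs and the output.

\begin{lemma}\label{lem:rec}
Let $d,n,r\ge1$. Let $\psi\in W^{r,\infty}(\R^d)$ vanish outside $(-1,1)^d$ and
satisfy $\sum_{v\in\Z^d}\psi(\cdot-v)=1$, and put $\psi_a(y)=y^a\psi(y)$. For
every $m\ge1$ there are linear functionals $c_{v,a}$ on $\R^{(m+1)^d}$, with
$|c_{v,a}(z)|\le C|z|_\infty$, such that
\[
\cR z(x)=\sum_{v\in\{-m,\ldots,m\}^d}\ \sum_{a\in\{0,\ldots,n-1\}^d}
c_{v,a}(z)\,\psi_a(mx-v),\qquad x\in[-1,1]^d,
\]
satisfies, for $0\le k\le r$,
\begin{equation}\label{eq:rec}
\|\cR z\|_k\le Cm^k|z|_\infty,\qquad\text{and}\qquad
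\|u-\cR\cD_mu\|_k\le Cm^{k-n}\|u\|_n\quad\text{if }k<n.
\end{equation}
\end{lemma}

\begin{proof}
If $m<4n$, take $c_{v,a}=0$. Otherwise, for each $v$ choose a cube of side
$2n\pi/m$ inside $[-1,1]^d$ that contains $v/m$. Cut each edge into $2n$
intervals of length $\pi/m$. Each interval contains a Chebyshev node, because
the cosine is $1$-Lipschitz. Choose a node in every second interval. In the
variable $y=mx-v$, this gives an $n\times\cdots\times n$ grid in
$[-2n\pi,2n\pi]^d$ with spacings at least $\pi$. Let $\sum_ac_{v,a}(z)y^a$
interpolate $z$ on this grid. By Lagrange's formula, $|c_{v,a}(z)|$ is at most
$C$ times the largest modulus of $z$ on the grid.

Only indices with $|mx-v|_\infty\le1$ contribute at $x$. Hence, for
$|\gamma|\le r$ and almost every $x$,
\begin{equation}\label{eq:local}
|\partial^\gamma\cR z(x)|\le Cm^{|\gamma|}
\max\{|z(x')|:x'\text{ a node},\ |x'-x|_\infty\le C/m\}.
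\end{equation}
This proves the first bound. For the second, let $T$ be the Taylor polynomial of
$u$ at $x$ of degree $n-1$. Every local interpolant reproduces $T$, so
$\cR\cD_mT=T$. For $|\gamma|\le k<n$ we get
\[
\partial^\gamma(u-\cR\cD_mu)(x)=\partial^\gamma\cR\cD_m(T-u)(x).
\]
Now apply \eqref{eq:local}, using $|T-u|\le Cm^{-n}\|u\|_n$ within distance
$C/m$ of $x$.
\end{proof}

\subsubsection{Step 2: Branch networks}

For $y\in\R^M$ define
\[
\phi(y)=\sigma\Bigl(1-\max_j\sigma(y_j)-\max_j\sigma(-y_j)\Bigr).
\]

\begin{lemma}\label{lem:hat}
The function $\phi$ takes values in $[0,1]$, vanishes outside $(-1,1)^M$, and
satisfies $\sum_{v\in\Z^M}\phi(y-v)=1$. It is a ReLU network of depth at most
$C\log(2M)$, with at most $CM$ neurons and nonzero parameters. All its
parameters have modulus at most $1$.
\end{lemma}

\begin{proof}
The first two claims are immediate. The $t\in[0,1)$ with
$\lfloor y_j+t\rfloor=0$ for all $j$ form the possibly empty interval
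$[\max_j\sigma(-y_j),\,1-\max_j\sigma(y_j))$, whose length is $\phi(y)$. So for
$t$ uniform on $[0,1)$, the number $\phi(y-v)$ is the probability that
$(\lfloor y_j+t\rfloor)_j=v$. These probabilities sum to one. The two maxima are
computed by binary trees, using $\max\{a,b\}=\sigma(a)+\sigma(b-a)$ for
$a\ge0$.
\end{proof}

\subsubsection{Step 3: Trunk networks}

\begin{lemma}\label{lem:trunk}
For $P\ge2$ there are networks $\cT_1,\ldots,\cT_P$ as in \eqref{eq:trunk} and
linear functionals $c_p$, with $|c_p(u)|\le C\|u\|_0$, such that
$\Pi u=\sum_pc_p(u)\cT_p$ satisfies
\[
\|u-\Pi u\|_\ell\le CP^{-\nu}\|u\|_{n_{\lambda+1}}.
\]
\end{lemma}

\begin{proof}
We first recall the multiplication network of \cite{Y17}. Let
$\tau(t)=2t-4\sigma(t-\frac12)$ be the tent map on $[0,1]$, with iterates
$\tau_j$, and let $h(t)=t(1-t)$. Iterating the identity $4h=\tau+h\circ\tau$
gives, for $|t|\le1$,
\[
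q(t):=|t|-\sum_{j=1}^L4^{-j}\tau_j(|t|)=t^2+4^{-L}h(\tau_L(|t|)).
\]
Thus $0\le q\le1$ and $\|q-t^2\|_1\le2^{-L}$. Therefore
\[
a\odot b:=q\Bigl(\frac{a+b}2\Bigr)-q\Bigl(\frac{a-b}2\Bigr)
\]
maps $[-1,1]^2$ to $[-1,1]$ and is within $C2^{-L}$ of $ab$ in $W^{1,\infty}$.
It is a network of depth at most $CL$, with bounded width and weights.

Write $d=d_{\lambda+1}$ and $n=n_{\lambda+1}$. Let $m\ge1$ be the largest
integer with $n^d(2m+1)^d\le P$. If there is none, then $P\le C$ and $\Pi=0$
works. Apply Lemma~\ref{lem:rec} with $\psi=\phi$ on $\R^d$. The sum $\cR\cD_mu$
has at most $P$ terms and the required accuracy, so it remains to replace
$\psi_a$ by a network.

Since $\phi$ vanishes outside $(-1,1)^d$, the function $\psi_a$ is a product of
at most $dn$ factors $\phi(y)$ and $\sigma(y_j+1)-\sigma(y_j-1)-1$. Each factor
is a fixed network with values in $[-1,1]$. Multiply them successively with
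$\odot$ to get $\widetilde\psi_a$. By induction on the number of factors,
$\|\widetilde\psi_a-\psi_a\|_1\le C2^{-L}$ on $\R^d$. Take the functions
$\widetilde\psi_a(mx-v)$, padded with zeros, as trunks, with coefficients
$c_{v,a}(\cD_mu)$. For $L=\lceil(n+2)\log_2P\rceil$ they satisfy
\eqref{eq:trunk}, and
\[
\|\Pi u-\cR\cD_mu\|_1\le CPm2^{-L}\|u\|_0\le CP^{-n}\|u\|_0.\qedhere
\]
\end{proof}

\subsubsection{Step 4: The convex combination}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\delta_i=m_i^{-n_i}+(2S+3)J_i^{-1/M_i}$ for the first assertion, and
$\delta_i=m_i^{-n_i}$ for the second. Let $\eta=\sum_im_i^{k_i}\delta_i$. In
both cases we must achieve error $C\eta+CRP^{-\nu}$. We may assume $\eta\le1$,
since otherwise the zero operator works.

Define
\[
\cB_{i,v}(z)=\phi(z/\delta_i-v),\qquad
V_i=\{v\in\Z^{M_i}:\cB_{i,v}(\cD_{m_i}f)>0\text{ for some }f\in\cX_i\}.
\]
Every $v\in V_i$ has $|v|_\infty<S/\delta_i+1$. Hence these networks satisfy
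\eqref{eq:branch}, and $|V_i|\le((2S+3)/\delta_i)^{M_i}$. For the first
assertion this gives $|V_i|\le J_i$.

For the second assertion we use the following theorem
(\cite{KT}, \cite[Theorem~2.7.1]{vdVW}): for $0<\delta\le1$, a bounded subset of
$W^{n,\infty}([-1,1]^d)$ is covered by $\exp(C\delta^{-d/n})$ balls of radius
$\delta$ in the uniform norm. So $e^{CM_i}$ balls of radius $\delta_i$ cover
$\cX_i$. A ball with center $h$ contributes to $V_i$ only points with
$|\cD_{m_i}h/\delta_i-v|_\infty<2$, and there are at most $4^{M_i}$ of these.
Thus again $|V_i|\le e^{C_1M_i}\le J_i$.

Let $\cR_i$ be given by Lemma~\ref{lem:rec} for $(d_i,n_i,m_i)$ and a fixed
$C^\infty$ function $\psi$. For $\vv=(v_1,\ldots,v_\lambda)\in\prod_iV_i$, set
\[
u_{\vv}=\cG\bigl(\cR_1(\delta_1v_1),\ldots,
\cR_\lambda(\delta_\lambda v_\lambda)\bigr),\qquad
\cG_\theta(\vf)=\sum_{\vv}
\Bigl(\prod_{i=1}^\lambda\cB_{i,v_i}(\cD_{m_i}f_i)\Bigr)\Pi u_{\vv}.
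\]
Since $|\delta_iv_i|_\infty\le S+1$, \eqref{eq:rec} and Assumption~\ref{as:out}
give $\|u_{\vv}\|_{n_{\lambda+1}}\le CR$. So the coefficients $c_p(u_{\vv})$ are
bounded by $CR$, and $\cG_\theta\in\cF_G$ after padding with zero terms.

Fix $\vf\in\cX$. By Lemma~\ref{lem:hat}, $\cG_\theta(\vf)$ is a convex
combination of the functions $\Pi u_{\vv}$. If $\vv$ has positive weight, then
$|\cD_{m_i}f_i-\delta_iv_i|_\infty<\delta_i$ for all $i$, and \eqref{eq:rec}
gives
\[
\|f_i-\cR_i(\delta_iv_i)\|_{k_i}\le
\|f_i-\cR_i\cD_{m_i}f_i\|_{k_i}+\|\cR_i(\cD_{m_i}f_i-\delta_iv_i)\|_{k_i}
\le Cm_i^{k_i}\delta_i .
\]
As $\eta\le1$, we may apply \eqref{eq:lip}. Together with Lemma~\ref{lem:trunk},
it yields
\[
\|\cG(\vf)-\Pi u_{\vv}\|_\ell\le
\|\cG(\vf)-u_{\vv}\|_\ell+\|u_{\vv}-\Pi u_{\vv}\|_\ell\le C\eta+CRP^{-\nu}.
\]
The same bound holds for the convex combination.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

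\begin{proof}
The error bound $C\varepsilon$ is the second assertion of
Theorem~\ref{thm:approx}. The parameters \eqref{eq:bal} satisfy
\begin{equation}\label{eq:sizes}
M_i+\log J_i\le C\varepsilon^{-Q},\qquad \log R+\log P\le C\log(1/\varepsilon).
\end{equation}
There are $P\prod_iJ_i$ coefficients and $P+\sum_iJ_i$ subnetworks, each of size
polynomial in $1/\varepsilon$. So the number of parameters is at most
$\exp(C_2\varepsilon^{-Q})$. Take $\varepsilon=(C_2/\log\Ntot)^{1/Q}$, or use
the zero operator if this exceeds $\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We view each $\cH\in\cF_G$ as a function of
$\xi=(\cD_{m_1}f_1,\ldots,\cD_{m_\lambda}f_\lambda,x)$, which lies in the box
\[
\Xi=\prod_{i=1}^\lambda[-S,S]^{M_i}\times\Omega_{\lambda+1}\subset\R^D,\qquad
D=\sum_{i=1}^\lambda M_i+d_{\lambda+1}.
\]
Half-spaces may be open or closed, and we count $\emptyset$ and $\R^D$ among
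them. A \emph{$K$-polyhedron} is an intersection of at most $K$ half-spaces. Let
$\cC_K$ be the closure, under uniform convergence on $\Xi$, of the finite sums
\[
\sum_jc_j\one_{A_j},\qquad \sum_j|c_j|\le2^K,\quad
A_j\text{ a $K$-polyhedron}.
\]
Two rules follow from the definition. First,
$\cC_K\cdot\cC_{K'}\subset\cC_{K+K'}$. Second, a linear combination of elements
of $\cC_K$ lies in $\cC_{K+K'}$ if its coefficients have total modulus at most
$2^{K'}$.

\begin{lemma}[Expansion over linear pieces]\label{lem:pieces}
Let $\Gamma\in\FNN(L,w,K,\kappa)$, with $\kappa\ge1$, be a branch or a trunk.
Then $\Gamma\in\cC_{K+1}$. If it is a trunk, then also
$\partial_r\Gamma\in\cC_{K'}$ with $K'=K+1+(L+1)\log_2(w\kappa)$.
\end{lemma}

\begin{proof}
At most $K$ neurons have a nonzero incoming weight or bias. Prescribe, for each
of them, whether its argument is positive. Once the prescriptions in the earlier
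layers hold, that argument is affine in the input. The prescriptions therefore
partition the space into at most $2^K$ $K$-polyhedra $A$. On $A$ the network
equals an affine function $\Gamma_A$ with
$|\partial_r\Gamma_A|\le(w\kappa)^{L+1}$. Since $|\Gamma|\le1$ on $\Xi$,
\[
\Gamma=\sum_A\int_0^1
\bigl(\one_{A\cap\{\Gamma_A>t\}}-\one_{A\cap\{\Gamma_A<-t\}}\bigr)\,dt .
\]
The Riemann sums converge uniformly, so $\Gamma\in\cC_{K+1}$.

For the derivative, let
$A^\pm=\{x:x\pm te_r\in A\text{ for all small }t>0\}$. This operation sends a
half-space to its interior or its closure, and it commutes with finite
intersections. So $A^\pm$ is a $K$-polyhedron. For either sign the sets $A^\pm$
partition the space, because an affine function of $t$ has constant sign for
small $t>0$. By continuity of $\Gamma$,
\[
\partial_r\Gamma=\sum_A(\partial_r\Gamma_A)
\bigl(\one_{A^+\cap\{x_r<1\}}+\one_{A^-\cap\{x_r\ge1\}}\bigr)\in\cC_{K'}.
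\qedhere
\]
\end{proof}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $n\ge2$ and $K\ge1$. Let $(\xi_j,y_j)\in\Xi\times\R$, $1\le j\le n$, be
independent, with $\E y_j^2\le C$. Then
\[
\E\sup_{h\in\cC_K}\Bigl|\frac1n\sum_{j=1}^n
\bigl(y_jh(\xi_j)-\E\,y_jh(\xi_j)\bigr)\Bigr|
\le C2^K\sqrt{\frac{KD\log n}{n}}.
\]
\end{lemma}

\begin{proof}
The expression under the supremum is a seminorm in $h$, continuous under uniform
convergence. So the supremum is at most $2^K$ times the supremum over indicators
of $K$-polyhedra $A$. By symmetrization \cite[Lemma~2.3.6]{vdVW}, the
expectation of the latter is at most
\[
\frac2n\,\E\sup_A\Bigl|\sum_{j=1}^ns_jy_j\one_A(\xi_j)\Bigr|,
\]
where the $s_j$ are independent uniform signs. Half-spaces in $\R^D$ have VC
dimension $D+1$, so they cut at most $(n+1)^{D+1}$ subsets from $n$ points
\cite[Theorem~9.3 and Lemma~6.10]{SSBD}. Given the data, the vectors
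$(y_j\one_A(\xi_j))_j$ therefore form a set $T$ with $|T|\le(n+1)^{K(D+1)}$.
Massart's lemma \cite[Lemma~26.8]{SSBD} states that
\[
\E_s\max_{t\in T}|s\cdot t|\le\sqrt{2\log(2|T|)}\,\max_{t\in T}|t|_2 .
\]
Finally, $|t|_2\le|y|_2$ and $\E|y|_2\le C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In \eqref{eq:arch}, derivatives in $x$ fall only on the trunks, for which
$(L+1)\log_2(w\kappa)\le C\log^2(1/\varepsilon)\le C\varepsilon^{-Q}$.
Lemma~\ref{lem:pieces}, the two rules and \eqref{eq:sizes} thus give a constant
$C_3$ such that, with $K=C_3\varepsilon^{-Q}$,
\[
D\le K,\qquad
\partial^\gamma\cH,\ (\partial^\gamma\cH)^2\in\cC_K
\quad\text{for all }\cH\in\cF_G,\ |\gamma|\le\ell .
\]
Set
\[
Z(\cH)=\operatorname{avg}\sum_{|\gamma|\le\ell}
\Bigl[(\partial^\gamma\cH)^2(\xi_{j,b})
-2y^\gamma_{j,b}\,\partial^\gamma\cH(\xi_{j,b})\Bigr].
\]
Neither $Z(\cH)-\cL_\cS(\cH)$ nor $\E Z(\cH)-\cL(\cH)$ depends on $\cH$.
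Comparing $\widehat\cG_\cS$ with the operator of Corollary~\ref{cor:rate} gives
\[
\cL(\widehat\cG_\cS)\le C\varepsilon^2+\frac1{\ns}
+2\sup_{\cH\in\cF_G}|Z(\cH)-\E Z(\cH)|.
\]
Move the average over $b$ outside the supremum, which can only increase it. For
fixed $b$, the $\ns$ observations are independent, and their labels have bounded
second moments. Apply Lemma~\ref{lem:dev} for each $b$ and $\gamma$, once with
$y_j=1$ and once with $y_j=y^\gamma_{j,b}$. We obtain
\[
\E\,\cL(\widehat\cG_\cS)\le C\varepsilon^2+CK2^K\sqrt{\frac{\log\ns}{\ns}} .
\]
If $c\le1/(4C_3)$, then $K\le C+\frac14\log\ns$. The last term is then at most
$C\ns^{-1/4}(\log\ns)^{3/2}$, and the theorem follows.
\end{proof}

\begin{remark}
To avoid the entropy theorem, take $J_i=m_i^{n_iM_i}$ in \eqref{eq:bal} and use
only \eqref{eq:main}. Then $\varepsilon^{-Q}$ becomes
$\varepsilon^{-Q}\log(1/\varepsilon)$ in \eqref{eq:sizes} and in $K$. Both rates
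hold with $\log/\log\log$ in place of $\log$, which already improves on
\eqref{eq:old}.
\end{remark}

\section{Conclusion}

An exact ReLU partition of unity makes the multi-input approximation bound a
statement about convex combinations. It also keeps every subnetwork logarithmic
in the sample size, so that Sobolev training can be analyzed by listing linear
pieces. This last step loses a small power of the sample size. The loss is
harmless for the logarithmic rates considered here, but sharp algebraic rates
for more structured operators would need a finer argument.

\appendix
\section{Branch Networks of Constant Width}\label{app}

The two-input statements of \cite{YZZLL} specify branches of width $O(1)$. A
network on $\R^M$ of width less than $M$ is constant along some direction, so it
cannot be a localized hat function. If the width bound is read literally, other
branches are therefore needed. Cosines of linear forms will do.

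\begin{proposition}\label{prop:narrow}
Replace \eqref{eq:branch} by
$\cB_{i,s}\in\FNN(C_0M_i^2\log M_i,\,C_0,\,C_0M_i^2\log M_i,\,C_0)$, and put
$\Lambda_i=m_i^{k_i}\prod_{j\ne i}m_j^{\alpha_ik_j}$. For all $m_i,J_i\ge1$ and
$P\ge2$, some $\cG_\theta$ in the resulting class satisfies
$\|\cG_\theta(\vf)\|_\ell\le CR$ on $\cX$ and
\[
\cE(\cG_\theta)\le C\sum_{i=1}^\lambda\Lambda_i
\bigl(m_i^{-n_i}+\sqrt{M_i}\,J_i^{-1/M_i}\bigr)+CRP^{-\nu}.
\]
\end{proposition}

\begin{proof}
Consider one input and drop the index $i$. Let $N\ge0$ be the largest integer
with $N\le Mm^n$ and $T:=(2N+1)^M\le J$. Then
\[
T\le M^{CM},\qquad \sqrt M/(N+1)\le C\bigl(m^{-n}+\sqrt M J^{-1/M}\bigr).
\]
For $v\in\Z^M$ with $|v|_\infty\le N$, let $h_v(z)=\cos\pi s$, where
$s=v\cdot z/(2S)-\frac14$.

\emph{The networks.} Take $r\le C\log M$ with $2^r\ge MN+1$. Since
$\tau(t)\equiv\pm2t\pmod2$, on $[-S,S]^M$ we have $h_v=\cos\pi t$ with
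$t=\tau_r(2^{-r}|s|)\in[0,1]$. The Taylor polynomial of $\cos\pi t$ of degree
$CM$ has error at most $T^{-2}/2$, and its coefficients have total modulus less
than $12$. Divide it by $24$ and evaluate it by Horner's rule, using $\odot$
with $L=\lceil CM\log M\rceil$. The errors of the steps add, and all
intermediate values stay in $[-1,1]$. Multiply by $24$ and clip to $[-1,1]$.
This gives a network $\cB_v$ of the required size with $|\cB_v-h_v|\le T^{-2}$.
The constant $h_0$ is represented exactly.

\emph{One input.} Let $\Phi$ be a continuous map from $[-S,S]^M$ to a Banach
space. Extend it by reflections to be $4S$-periodic in each coordinate. This
preserves its Lipschitz constant for $|\cdot|_\infty$. The Jackson kernel
\cite[Chapter~7, \S2]{DL} is an even probability density on $[-2S,2S]$ that is a
trigonometric polynomial of degree at most $N$ and has second moment at most
$C(N+1)^{-2}$. Let $A$ be convolution with its $M$-fold tensor power. In the
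uniform norm, $\|A\|\le1$, and Cauchy--Schwarz gives
$\|A\Phi-\Phi\|\le C\operatorname{Lip}(\Phi)\sqrt M/(N+1)$. Since the kernel is
even,
\[
A\Phi=\sum_{|v|_\infty\le N}2\rho_v\,\langle h_v\Phi\rangle\,h_v,
\]
where $\rho_v\in[-1,1]$ are the Fourier multipliers of $A$ and
$\langle\cdot\rangle$ is the mean over a period. Define $\widetilde A$ by
replacing the last factor $h_v$ with $\cB_v$. Then $\widetilde A-A$ has norm at
most $2/T$ and vanishes on constants. Hence
\begin{equation}\label{eq:jackson}
\|\widetilde A\|\le3,\qquad
\|\widetilde A\Phi-\Phi\|\le
C\operatorname{Lip}(\Phi)\bigl(m^{-n}+\sqrt MJ^{-1/M}\bigr).
\end{equation}

\emph{All inputs.} On $\prod_i[-S,S]^{M_i}$ let
$F(z_1,\ldots,z_\lambda)=\cG(\cR_1z_1,\ldots,\cR_\lambda z_\lambda)$. By
\eqref{eq:rec} and the assumptions, $\|F\|_{n_{\lambda+1}}\le CR$, and $F$ is
$C\Lambda_i$-Lipschitz in $z_i$ as a map into $W^{\ell,\infty}$. At
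$z_i=\cD_{m_i}f_i$ it is within $C\sum_im_i^{k_i-n_i}$ of $\cG(\vf)$, by
\eqref{eq:lip}. Take
$\cG_\theta=\widetilde A_1\cdots\widetilde A_\lambda\Pi F$, with
$\widetilde A_i$ acting on $z_i$. This has the form \eqref{eq:arch}, and its
coefficients and $W^{\ell,\infty}$ norm are at most $CR$. The error bound
follows from \eqref{eq:jackson}, Lemma~\ref{lem:trunk}, and
\[
\cG_\theta-F=\widetilde A_1\cdots\widetilde A_\lambda(\Pi F-F)
+\sum_{i=1}^\lambda\widetilde A_1\cdots\widetilde A_{i-1}(\widetilde A_iF-F).
\qedhere
\]
\end{proof}

\begin{remark}
For $k_1=k_2=0$ and $m_1,m_2\ge2$, Proposition~\ref{prop:narrow} gives the
two-input theorem of \cite[Section~3.1]{YZZLL}, with all its size and output
bounds. For $k_i>0$ it gives that theorem with the discretization terms of
\cite[Section~3.2]{YZZLL}. Some change of this kind is necessary, because the
term $m_1^{-n_1}(\log m_1)^{d}$ printed in the two-input theorem is too small
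when $k_1>0$. Indeed, let $\cX_1$ be the unit ball, and let $\cG(f_1,f_2)$ be
the constant function $\|f_1\|_{k_1}$. A bump of width $c/m_1$ and height
$cm_1^{-n_1}$ placed between the nodes has the same samples as $0$. This forces
an error of at least $cm_1^{k_1-n_1}$.
\end{remark}

\begin{remark}
For $\alpha_i=0$, the constant-width class also attains the generalization rate
$(\log\ns/\log\log\ns)^{-2/Q}$. Take $J_i=(M_im_i^{n_i})^{M_i}$ in
\eqref{eq:bal}, so that Proposition~\ref{prop:narrow} gives error
$C\varepsilon$. In the definition of $\cC_K$, admit the sets $\{\pm\cB>t\}$, for
all branches $\cB$ in the class, alongside half-spaces. Then every branch lies
in $\cC_1$. A thresholded ReLU architecture with $W$ weights has VC dimension at
most $CW^2$ \cite{GJ}, so Lemma~\ref{lem:dev} holds with $D^5$ in place of $D$.
The proof of Theorem~\ref{thm:gen} now applies with
$K=C\varepsilon^{-Q}\log(1/\varepsilon)$ and
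$\varepsilon=(c\log\ns/\log\log\ns)^{-1/Q}$, for large $\ns$.
\end{remark}

\end{document}
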